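# Density forecasts from the Gibbs quantile estimator and minimax rates under weak dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alquier and Li predict the quantiles of a weakly dependent time series with one Gibbs estimator per level. We ask whether these estimators, taken together, form a density forecast, and how accurate it is. We show that they do, and that the temperature acts as a bandwidth. We also determine the best possible rates under their dependence assumption, due to Rio. For densities of smoothness $s$, the minimax rate is $n^{-s/(2s+2)}$ in sup norm and $(\log n/n)^{s/(2s+1)}$ in $L^1$ and $L^2$. Both differ from the rates for independent data. The Gibbs estimator attains the first for $s\le 2$ and the second for $1/2<s\le2$. For Lipschitz densities, the temperature originally prescribed for quantile prediction is already optimal in sup norm.

## 1 Introduction

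Economic institutions often publish a forecast as a fan chart, that is, a nested family of prediction intervals meant to represent a density [5, 7]. With this application in mind, Alquier and Li [1] studied the Gibbs estimator $\hat\theta^\tau_\lambda$ for the quantile loss of level $\tau$, at inverse temperature $\lambda$. They proved an oracle inequality for $\lambda$ of order $\sqrt n$, under the weak dependence condition of Rio [20]; see also [2, 3].

These results treat one level at a time. They do not show that the intervals are nested at all levels, and they give no control of the density, which depends on the derivative in $\tau$. Ordinary regression quantiles, for instance, are accurate at each level but piecewise constant in $\tau$ [4], so they define no density.

In this paper, we show that the unmodified estimator of [1] defines a density forecast, and that this forecast is minimax optimal. This requires the minimax rates of density estimation under Rio's condition, which to our knowledge were not known. For Hölder smoothness $s$, they compare as follows with the classical rates.

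| | sup norm | $L^1$ and $L^2$ |
|---|---|---|
| independent data | $(\log n/n)^{s/(2s+1)}$ | $n^{-s/(2s+1)}$ |
| Rio's condition (this paper) | $n^{-s/(2s+2)}$ | $(\log n/n)^{s/(2s+1)}$ |

In sup norm, dependence changes the exponent and the usual logarithm disappears. In integrated loss, the exponent is unchanged and a logarithm becomes unavoidable.

Differentiating an estimated quantile function is a known idea. The closest work is by Fernandes, Guerre and Horta [10], who differentiate kernel-smoothed regression quantiles for independent data in a correctly specified model. Hjort [12, Section 4.2] differentiates posterior mean quantiles in a nonparametric Bayesian setting. For $\lambda$ of order $n$, the covariance of the Gibbs measure is known to estimate an inverse Hessian [6, 23]. The temperature is used as a smoothing parameter in [13].

For dependent data, the independent-data rate in $L^2$ is known when coefficients defined by conditional distribution functions are summable [8, 9]. Deducing this from coefficients defined by Lipschitz functions requires their *square roots* to be summable, which Rio's condition does not give. For Lipschitz-type coefficients of order $j^{-a}$, adaptive $L^2$ results are obtained in [16] when $a>6$. Sup norm bounds are obtained in [19] when $a\ge4$ and $s>2$, under a further assumption on the joint laws. Our upper bounds need neither a decay rate nor joint densities. They rest on a new moment inequality for localized sums (Lemma 3), and the lower bounds rest on two explicit processes.

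Section 2 sets the notation and Section 3 defines the density forecast. The theorems are stated in Section 4 and applied to the GDP predictors of [1] in Section 5. Section 6 concludes, and the proofs are in Section 7.

## 2 The context

Let $(X_t)_{t\in\mathbb Z}$ be a stationary series in a Euclidean space, and let $\mathcal F_t=\sigma(X_u,u\le t)$. We predict the first coordinate $Y_t$ of $X_t$ by $\theta\cdot Z_t$, where
$$Z_t=\varphi(X_{t-1},\dots,X_{t-k})\in\mathbb R^d$$
for a known map $\varphi$. We observe the pairs $\xi_t=(Y_t,Z_t)$ for $1\le t\le n$. We write $P$ for the law of $\xi_0=(Y,Z)$, $P_n$ for the empirical measure, and $\mathcal Z$ for the support of $Z$.

**Example 1.** If $k=0$, $d=1$ and $\varphi\equiv1$, the task is to estimate the marginal law of $Y$.

**Example 2.** If $Z_t=(1,Y_{t-1},\dots,Y_{t-k})$, we obtain autoregressive quantile predictors.

The quantile loss of [15] can be written $\ell_\tau(y,x)=\tau(y-x)+(x-y)_+$.

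**Definition 1.** The risk and the empirical risk are
$$R^\tau(\theta)=\mathbb E\,\ell_\tau(Y,\theta\cdot Z),\qquad r_n^\tau(\theta)=\frac1n\sum_{t=1}^n\ell_\tau(Y_t,\theta\cdot Z_t).$$

We leave out extreme levels. Fix $\gamma\in(0,1/12]$ and put $J_i=[i\gamma,1-i\gamma]$ for $i=1,2,3$. The assumptions will concern $J_1$, the forecast will be built on $J_2$, and its error will be measured on $J_3$.

## 3 Gibbs estimator and its density

Let $\Theta(B)=\{\theta:\|\theta\|_1\le B\}$. As in [1], the prior $\pi$ is uniform on $\Theta(B+1)$.

**Definition 2 (Gibbs estimator).** For $\lambda>0$,
$$\hat\theta_\lambda^\tau=\int\theta\,\hat\rho^\tau_\lambda(d\theta),\qquad \hat\rho_\lambda^\tau(d\theta)\propto e^{-\lambda r_n^\tau(\theta)}\pi(d\theta).$$

The loss is affine in $\tau$. With $\bar Z=P_nZ$, this gives $\hat\rho_\lambda^\tau(d\theta)\propto e^{\lambda\tau\bar Z\cdot\theta}\hat\rho^0_\lambda(d\theta)$. The Gibbs measures thus form an exponential family, and differentiation under the integral yields
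$$\partial_\tau\hat\theta_\lambda^\tau=\lambda\operatorname{Cov}(\hat\rho_\lambda^\tau)\,\bar Z. \tag{1}$$
The predicted quantile $z\cdot\hat\theta^\tau_\lambda$ is therefore nondecreasing in $\tau$ at $z=\bar Z$, as it is for regression quantiles [4]. At other values of $z$, monotonicity has to be proved.

**Definition 3 (Gibbs density forecast).** If $z\cdot\partial_\tau\hat\theta^\tau_\lambda>0$ on $J_2$, we set
$$\hat p_\lambda(y\mid z)=\frac1{\lambda\, z\cdot\operatorname{Cov}(\hat\rho_\lambda^\tau)\bar Z}\quad\text{at } y=z\cdot\hat\theta_\lambda^\tau,\quad\tau\in J_2 .$$

This is the density that gives mass $\tau'-\tau$ to each interval $[z\cdot\hat\theta^\tau_\lambda,z\cdot\hat\theta_\lambda^{\tau'}]$.

## 4 Theoretical results

The dependence assumption is that of [1], where it is written $\sup_N\theta_{\infty,N}(1)\le\mathcal C$.

**Assumption WeakDep:** $|X_0|\le\mathcal B$ almost surely. For every $N$ and every $F$ such that $|F(x)-F(x')|\le\sum_{j=1}^N|x_j-x_j'|$, almost surely
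$$\big|\mathbb E[F(X_1,\dots,X_N)\mid\mathcal F_0]-\mathbb EF(X_1,\dots,X_N)\big|\le\mathcal C .$$

**Assumption Lip:** $\varphi$ is bounded by $L$ and $L$-Lipschitz on $\{\max_j|x_j|\le\mathcal B\}$.

We also need regularity. The $s$-Hölder norm of a function is the sum of the sup norms of its derivatives of orders $0,\dots,\lceil s\rceil-1$ and the Hölder constant of exponent $s-\lceil s\rceil+1$ of the last of them. Thus $s=1$ means Lipschitz.

**Assumption Smooth($s$):** given $Z=z$, the variable $Y$ has a density $p(\cdot\mid z)\le\mathcal M$. For each $\tau\in J_1$, the risk $R^\tau$ has a minimizer $\theta_\tau^*$ over $\mathbb R^d$ that lies in $\Theta(B)$. Moreover, for all $z\in\mathcal Z$:

1. $p(\cdot\mid z)$ has $s$-Hölder norm at most $\mathcal M$ on $\{y:|y-z\cdot\theta^*_\tau|\le1/\mathcal M\}$;
2. the eigenvalues of $H_\tau=\mathbb E[p(Z\cdot\theta^*_\tau\mid Z)ZZ^\top]$ are at least $1/\mathcal M$;
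3. $z\cdot H_\tau^{-1}\mathbb EZ\ge1/\mathcal M$.

Convexity and condition 2 make $\theta^*_\tau$ unique. It solves $\mathbb E[Z\mathbf 1_{Y\le\theta\cdot Z}]=\tau\,\mathbb EZ$. By the implicit function theorem it is $C^1$ in $\tau$, with
$$\partial_\tau\theta_\tau^*=H_\tau^{-1}\mathbb EZ .\tag{2}$$
Condition 3 therefore says that the best predictors in the family do not cross. They define the *oracle density*
$$p^*(z\cdot\theta_\tau^*\mid z)=1/(z\cdot\partial_\tau\theta_\tau^*).$$
By conditions 1–3, $p^*(\cdot\mid z)$ is Hölder with exponent $s\wedge1$, uniformly in $z$.

If the quantiles of $Y$ given $Z$ are linear in $Z$, as in Example 1, then $p^*=p$ and condition 3 follows from $p\le\mathcal M$. We do not assume linearity.

We measure errors on the bands $\mathcal Y(z)=\{z\cdot\theta^*_\tau:\tau\in J_3\}$, using
$$\|f\|_r=\sup_{z\in\mathcal Z}\|f(\cdot\mid z)\|_{L^r(\mathcal Y(z))}.$$
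Throughout, $c$ and $C$ denote positive constants that depend only on $d,k,s,\gamma,B,L,\mathcal B,\mathcal C,\mathcal M$. They may change from line to line.

**Theorem 1 (Accuracy of the Gibbs density forecast).** *Assume WeakDep, Lip and Smooth($s$) with $0<s\le2$. There is a constant $C$ with the following property. Let $\varepsilon\in(0,1)$, $\lambda\ge C$ and $C\lambda\log^2\lambda\le\sqrt\varepsilon\,n$. With probability at least $1-\varepsilon$, we have $z\cdot\partial_\tau\hat\theta_\lambda^\tau\ge1/(2\mathcal M)$ for all $\tau\in J_2$ and $z\in\mathcal Z$, the forecast $\hat p_\lambda(\cdot\mid z)$ is defined on $\mathcal Y(z)$, and*
$$\|\hat p_\lambda-p^*\|_\infty\le C\Big(\lambda^{-s/2}+\varepsilon^{-1/4}\sqrt{\lambda/n}\Big),$$
$$\|\hat p_\lambda-p^*\|_2\le C\Bigg(\lambda^{-s/2}+\sqrt{\frac{\sqrt\lambda\,\log\lambda}{\varepsilon n}}\Bigg).$$

For fixed $\varepsilon$ and large $n$, the choice $\lambda=n^{1/(s+1)}$ gives the rate $n^{-s/(2s+2)}$ in sup norm. If $s>1/2$, the choice $\lambda=(n/\log n)^{2/(2s+1)}$ is also allowed. It gives the rate $(\log n/n)^{s/(2s+1)}$ in $L^2$, and hence in $L^1$. Neither choice uses $\mathcal C$.

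No estimator can improve these rates, even in Example 1.

**Theorem 2 (Lower bounds).** *Let $s>0$, $\mathcal C>0$, $\mathcal B,B\ge1$ and $\mathcal M\ge2/\gamma$. Let $\mathcal P$ be the set of laws of real stationary series that satisfy WeakDep and Smooth($s$) in the setting of Example 1. There is $c>0$ such that, for all large $n$ and every estimator $\tilde p$,*
$$\sup_{\mathcal P}\mathbb P\Big(\|\tilde p-p\|_\infty\ge c\,n^{-\frac s{2s+2}}\Big)\ge\frac14,\qquad
\sup_{\mathcal P}\mathbb P\Big(\|\tilde p-p\|_1\ge c\Big(\frac{\log n}n\Big)^{\frac s{2s+1}}\Big)\ge\frac14 .$$

In Example 1, a kernel estimator covers the values of $s$ left out above. The second row of the table in Section 1 therefore holds for every $s>0$.

**Theorem 3 (Kernel estimators).** *In Example 1, assume WeakDep and Smooth($s$) with $s>0$. Let $K$ be a $C^2$ kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil-1$. For $h\le1/\mathcal M$, put $\tilde p_h(y)=(nh)^{-1}\sum_tK((y-Y_t)/h)$. Then, with $C$ depending also on $K$,*
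$$\mathbb E\|\tilde p_h-p\|_\infty\le C\Big(h^s+\frac1{h\sqrt n}\Big),\qquad
\mathbb E\|\tilde p_h-p\|_2^2\le C\Big(h^{2s}+\frac{\log(2/h)}{nh}\Big).$$

**Remark 1.** Rio's inequality, applied directly to the kernel, bounds the fluctuation at one point by $1/(h^2\sqrt n)$. A covariance inequality of the type used in [19] improves this to $1/(h\sqrt n)$. Theorem 3 shows that the supremum over all points is no larger in order, and that the average is much smaller. The reason is that WeakDep limits the total influence of the past, so only a few windows of width $h$ can be strongly affected at the same time.

## 5 Application to GDP fan charts

### 5.1 Application of Theorem 1

In [1], $Y_t$ is the growth rate of French GDP, $X_t=(Y_t,I_t)$ where $I_t$ is a business climate indicator, and
$$Z_t=\big(1,\;Y_{t-1},\;I_{t-1},\;(I_{t-1}-I_{t-2})|I_{t-1}-I_{t-2}|\big).$$
Assumption Lip holds because the series is bounded. Theorem 2 of [1] prescribes $\lambda=\sqrt{3n}/\kappa$ for a constant $\kappa$. Substituting this value in Theorem 1 gives the following.

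**Corollary 1.** *Assume WeakDep and Smooth(1), and fix $\kappa>0$ and $\varepsilon\in(0,1)$. For large $n$, with probability at least $1-\varepsilon$, the quantile predictors of [1] do not cross on $J_2\times\mathcal Z$, and*
$$\|\hat p_\lambda-p^*\|_\infty\le C_\kappa(\varepsilon n)^{-1/4}.$$

This is the rate of Theorem 2 for $s=1$. Our constants are not explicit, so we draw no numerical conclusion for the short series used in [1].

### 5.2 Implementation

In [1], $\hat\theta_\lambda^\tau$ is computed as the weighted mean of an importance sample. By (1), the weighted covariance of the same sample gives the density. No numerical differentiation or extra tuning parameter is needed.

## 6 Conclusion

The Gibbs quantile estimators fit together into a density forecast with bandwidth $\lambda^{-1/2}$. Under Rio's condition this forecast attains the minimax rates, which we have identified including logarithmic factors. We have not treated the adaptive choice of $\lambda$, extreme levels, or the $L^r$ rates for $2<r<\infty$. We also do not know whether the Gibbs forecast is optimal in $L^2$ when $s\le1/2$.

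## 7 Proofs

### 7.1 Some preliminary lemmas

In this subsection we assume WeakDep and Lip. Let $\mathcal E=[-\mathcal B,\mathcal B]\times\mathcal Z$. Let $W_1$ be the Wasserstein distance between probability measures on this compact set.

**Lemma 1.** *Let $Q_j$ be the conditional law of $\xi_j$ given $\mathcal F_0$, and let $w_j=W_1(Q_j,P)$. Then $\sum_{j\ge0}w_j\le C$ almost surely.*

*Proof of Lemma 1.* For $j\le k$, bound $w_j$ by the diameter of $\mathcal E$. If $F_{k+1},\dots,F_N$ are 1-Lipschitz, then $\sum_{j=k+1}^NF_j(\xi_j)$ is a function of $X_1,\dots,X_N$ with Lipschitz constant $1+kL$ in each variable. Hence, almost surely,
$$\sum_{j=k+1}^N(Q_j-P)F_j\le(1+kL)\,\mathcal C .$$
Take the supremum over each $F_j$ in a countable dense set of 1-Lipschitz functions. Then apply Kantorovich–Rubinstein duality and let $N\to\infty$. ∎

Now fix a $C$-Lipschitz function $U:\mathcal E\to\mathbb R$ such that $U(\xi_0)$ has a density bounded by $C$. Let $0<h\le1$ and $A\ge1$. A finite family $(g_a)$ of functions on $\mathcal E$, indexed by distinct integers $a$, is called *$(h,A)$-local* if
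$$|g_a|\le1,\qquad\operatorname{Lip}(g_a)\le1/h,\qquad g_a=0\ \text{ on }\{|U-ah|>Ah\}.$$

**Lemma 2.** *For any $(h,A)$-local family and any probability measure $Q$ on $\mathcal E$,*
$$\sum_a|(Q-P)g_a|\le\frac{CA}h\,W_1(Q,P),\qquad\sum_a|(Q-P)g_a|^2\le CA^2\,W_1(Q,P).$$

For a single function, the second bound is the familiar square root comparison of [9]. What matters here is that it holds for the sum over all windows.

*Proof of Lemma 2.* Let $(\xi,\xi')$ be an optimal coupling of $P$ and $Q$, and let $D=|\xi-\xi'|$. Let $\Omega_a$ be the event that $U(\xi)$ or $U(\xi')$ is within $Ah$ of $ah$. Put $m_a=\mathbb E[D\mathbf 1_{\Omega_a}]$ and $x_a=|(Q-P)g_a|$.

At most $2(2A+1)$ of the events $\Omega_a$ occur together, so $\sum_am_a\le6A\,W_1(Q,P)$. Since $x_a\le m_a/h$, the first bound follows.

Let $r\ge h$. On $\Omega_a\cap\{D\le r\}$ we have $|U(\xi)-ah|\le CAr$. Therefore
$$x_a\le2\mathbb P(\Omega_a)\le CAr+2m_a/r .$$
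The bound $x_a\le CAr+2m_a/r$ also holds for $0<r<h$, because $x_a\le m_a/h$. Optimizing in $r$ gives $x_a^2\le CAm_a$, and we sum over $a$. ∎

The next lemma is the main tool.

**Lemma 3.** *For any $(h,A)$-local family, the sums $S_a=\sum_{t=1}^n(g_a(\xi_t)-Pg_a)$ satisfy*
$$\mathbb E\sum_aS_a^2\le CA^2\,n\log(2/h),\qquad\mathbb E\sum_aS_a^4\le CA^4n^2 .$$

The proof uses a dyadic martingale decomposition in the spirit of [17, 18], and the argument behind Garsia's energy inequality [11]. We also use Burkholder's inequality: for real martingale differences, $\mathbb E(\sum_i\delta_i)^4\le C\,\mathbb E(\sum_i\delta_i^2)^2$.

*Proof of Lemma 3.* By stationarity, we may index time by $0,\dots,n-1$. Let $\bar g=(g_a-Pg_a)_a$ and $S=(S_a)_a$. We write $|\cdot|_r$ for the $\ell^r$ norm in $a$, and $[V]_r=(\mathbb E|V|_r^r)^{1/r}$ for a random vector $V$.

For $b\in\{1,2,4,\dots\}$ and $i\ge0$, put
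$$T_{b,i}=\sum_{ib\le t<(i+1)b,\ t<n}\mathbb E[\bar g(\xi_t)\mid\mathcal F_{ib}].$$
Lemmas 1 and 2, stationarity and the Cauchy–Schwarz inequality give
$$|T_{b,i}|_2\le CA\min(\sqrt b,1/h)\ \text{ a.s.},\qquad[T_{b,i}]_2\le CA\sum_{j<b}\sqrt{\mathbb Ew_j}. \tag{3}$$

Let $\delta_{b,i}=T_{b,2i+1}-\mathbb E[T_{b,2i+1}\mid\mathcal F_{2ib}]$. For fixed $b$, these are martingale differences for the filtration $(\mathcal F_{(2i+1)b})_i$. At most $n/b$ of them are nonzero, and they also satisfy (3).

We have $S=\sum_iT_{1,i}$ and $T_{b,2i}+T_{b,2i+1}=T_{2b,i}+\delta_{b,i}$. If $N$ is the smallest power of two with $N\ge n$, it follows that
$$S=T_{N,0}+\sum_{b<N}M_b,\qquad M_b=\sum_i\delta_{b,i}.$$
By (3), $|T_{N,0}|_4\le|T_{N,0}|_2\le CA\sqrt n$. Orthogonality and Burkholder's inequality give
$$[M_b]_2^2=\sum_i[\delta_{b,i}]_2^2,\qquad[M_b]_4^4\le C\sum_a\mathbb E\Big(\sum_i\delta_{b,i,a}^2\Big)^2. \tag{4}$$

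*Long blocks, $b>h^{-2}$.* By (3), $\sum_a\sum_i\delta_{b,i,a}^2\le CA^2n/(bh^2)$ almost surely. Both $[M_b]_2$ and $[M_b]_4$ are thus at most $CA\sqrt{n/(bh^2)}$. The sum over these $b$ is at most $CA\sqrt n$.

*Short blocks, second moment.* By (3), (4), the Cauchy–Schwarz inequality and Lemma 1,
$$\sum_{b\le h^{-2}}[M_b]_2\le CA\sum_{b\le h^{-2}}\sqrt{\frac nb}\sum_{j<b}\sqrt{\mathbb Ew_j}
\le CA\sqrt n\sum_{j<h^{-2}}\sqrt{\frac{\mathbb Ew_j}{j+1}}\le CA\sqrt{n\log(2/h)}.$$
This proves the first inequality.

*Short blocks, fourth moment.* Let $b\le\min(h^{-2},n)$. Fix $a$ and $i$, and put $t_0=(2i+1)b$. The family $(|g_a|)$ is also $(h,A)$-local, and $P|g_a|\le CAh$. Lemmas 1 and 2 therefore give
$$\sum_{t_0\le t<n}\mathbb E\big[|\bar g_a(\xi_t)|\bigm|\mathcal F_{t_0}\big]\le CA(nh+\sqrt n).$$
For $l>i$, (3) gives
$$\mathbb E[\delta_{b,l,a}^2\mid\mathcal F_{t_0}]\le\mathbb E[T_{b,2l+1,a}^2\mid\mathcal F_{t_0}]\le CA\sqrt b\;\mathbb E\big[|T_{b,2l+1,a}|\bigm|\mathcal F_{t_0}\big].$$
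Sum over $l>i$, apply Jensen's inequality, and add the term $\delta_{b,i,a}^2\le CA^2b$. We obtain
$$\mathbb E\Big[\sum_{l\ge i}\delta_{b,l,a}^2\Bigm|\mathcal F_{t_0}\Big]\le CA^2\sqrt b\,(nh+\sqrt n).$$

For nonnegative numbers, $(\sum_ix_i)^2\le2\sum_ix_i\sum_{l\ge i}x_l$. Since $\delta_{b,i,a}$ is $\mathcal F_{t_0}$-measurable, (4) and (3) yield
$$[M_b]_4^4\le CA^2\sqrt b\,(nh+\sqrt n)\sum_i[\delta_{b,i}]_2^2\le CA^4n^2\Big(h\sqrt b+\sqrt{b/n}\Big).$$
The fourth roots of these bounds form a geometric sequence in the dyadic index. Their sum over $b\le\min(h^{-2},n)$ is at most $CA\sqrt n$, which proves the second inequality. ∎

The last lemma is deterministic. Put $\omega(u)=(1+|u|)^{-d-5}$.

**Lemma 4.** *Let $q(u)=u\cdot Hu/2$, where $H$ is symmetric with eigenvalues in $[1/C,C]$. Let $V=q+\Phi+\Psi$ be a finite convex function on $\mathbb R^d$, where $\Phi$ is odd and*
$$|\Phi(u)|\le\alpha|u|^3,\qquad\int|\Psi|\,\omega\le\beta .$$
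*Let $\mathcal K$ be a Borel set containing the centered ball of radius $1/\alpha$. If $\alpha+\beta$ is below a sufficiently small constant, then the law with density proportional to $e^{-V}\mathbf 1_{\mathcal K}$ has mean $O(\alpha+\beta)$ and covariance $H^{-1}+O(\alpha^2+\beta)$.*

*Proof of Lemma 4.* Finite convex functions that converge to finite limits on a dense set converge locally uniformly [21, Theorem 10.8]. We have $\int|V-q|\,\omega\le C\alpha+\beta$. Along any sequence with $\alpha+\beta\to0$, we can extract a subsequence on which $H$ converges and $V-q\to0$ almost everywhere. Consequently $\sup_{|u|\le1}|V-q|\to0$ as $\alpha+\beta\to0$, uniformly over the admissible $V$ and $H$.

For small $\alpha+\beta$, we thus have $V(u)\ge V(0)+c$ on the unit sphere. Convexity then gives $V(u)\ge c|u|-C$ everywhere.

Put $x=\Phi+\Psi$. We have
$$0\le e^{-x}-1+x\le2\max(1,e^{-x})\min(|x|,x^2).$$
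Considering separately the cases $|\Psi|\ge|\Phi|$ and $|\Psi|<|\Phi|$ shows that $\min(|x|,x^2)\le2|\Psi|+4\Phi^2$. Since $\max(e^{-q},e^{-V})\le Ce^{-c|u|}$, it follows that
$$\big|e^{-V}-e^{-q}(1-\Phi)\big|\le Ce^{-c|u|}\big(|\Psi|+\Phi^2\big).$$

Integrals over the complement of $\mathcal K$ contribute $O(e^{-c/\alpha})$. Hence the moments of orders $0$, $1$ and $2$ of $e^{-V}\mathbf 1_{\mathcal K}$ and of $e^{-q}(1-\Phi)$ differ by $O(\alpha^2+\beta)$. Since $\Phi$ is odd, it contributes nothing to orders $0$ and $2$, and it contributes $O(\alpha)$ to order $1$. Normalizing gives the result. ∎

### 7.2 Proof of Theorems 1 and 3

*Proof of Theorem 1.* Put $h=\lambda^{-1/2}$ and $\nu_n=P_n-P$.

*Step 1: localization.* Extend $\tau\mapsto\theta_\tau^*$ to a $C^1$ function on $\mathbb R$ that is affine on each side of $J_1$. For $z\in\mathcal Z$, the map $\tau\mapsto z\cdot\theta_\tau^*$ has derivative in $[1/\mathcal M,C]$. Define $U(y,z)$ by $y=z\cdot\theta^*_{U(y,z)}$.

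The function $U$ is bounded on $\mathcal E$, and $U(\xi_0)$ has a bounded density. It is also Lipschitz: if $u=U(y,z)$ and $u'=U(y',z')$, then
$$|u-u'|/\mathcal M\le|z\cdot(\theta^*_u-\theta^*_{u'})|\le|y-y'|+|z-z'|\,|\theta^*_{u'}|.$$

Let $\chi(x)=\min(1,(1-x)_+)$. For integers $0\le a\le1/h$ and $v\in\mathbb R^d$, define the following functions of $(y,z)$:
$$\chi_a=\chi(U/h-a),\qquad y_a=(y-z\cdot\theta^*_{ah})/h,$$
$$G_{a,v}=(v\cdot z-y_a)_+-(-y_a)_+-(v\cdot z)\chi_a .$$
Thus $G_{a,v}$ is the remainder in Knight's identity [14], with the indicator replaced by the Lipschitz function $\chi_a$.

We have $|G_{a,v}|\le C|v|$ and $\operatorname{Lip}(G_{a,v})\le C(1+|v|)/h$. Moreover, $y_a$ has the sign of $U-ah$, and $|y_a|\ge|U/h-a|/\mathcal M$. It follows that $G_{a,v}=0$ when $|U/h-a|>1+\mathcal ML|v|$. So, with $A=C(1+|v|)$, the family $(G_{a,v}/A)_a$ is $(h,A)$-local.

*Step 2: the random terms.* Define
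$$D_a(v)=\frac{\nu_nG_{a,v}}h,\qquad\Delta_a=\int|D_a(v)|\,\omega(v)\,dv,\qquad\Gamma=|\nu_nZ|+\max_a|\nu_n(Z\chi_a)|.$$
Since $(1+|v|)^2\omega(v)$ is integrable, Lemma 3 and Minkowski's integral inequality give
$$\Big(\mathbb E\sum_a\Delta_a^4\Big)^{1/4}\le\frac C{h\sqrt n},\qquad\mathbb E\Big[h\sum_a\Delta_a^2\Big]\le\frac{C\log(2/h)}{nh}.$$

To bound $\Gamma$, let $h_j=2^jh$ for $0\le j\le j_0$, where $1/2<h_{j_0}\le1$. Put $\chi_{j,a}=\chi(U/h_j-a)$ for $0\le a\le1/h_j$. For $j<j_0$ and each coordinate $z_i$, the family
$$\big(z_i(\chi_{j,a}-\chi_{j+1,\lfloor a/2\rfloor})/C\big)_a$$
is $(h_j,2)$-local. At level $j_0$ there are at most two indices. Because $U$ is bounded, each of the functions $z_i\chi_{j_0,a}/C$ and $z_i/C$ forms a $(1,C)$-local family on its own. Telescoping, and applying Lemma 3 at each level, gives $(\mathbb E\Gamma^4)^{1/4}\le C\log(2/h)/\sqrt n$.

By Markov's inequality, with probability at least $1-\varepsilon$,
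$$\max_a\Delta_a\le\frac{C\varepsilon^{-1/4}}{h\sqrt n},\qquad\Gamma\le\frac{C\varepsilon^{-1/4}\log(2/h)}{\sqrt n},\qquad h\sum_a\Delta_a^2\le\frac{C\log(2/h)}{\varepsilon nh}. \tag{5}$$
The rest of the proof takes place on this event. By taking the constant in the conditions on $\lambda$ large enough, we make $h$, $\Gamma/h$ and $\max_a\Delta_a$ smaller than any prescribed constant. Put $\beta_a=h^s+\Gamma+\Delta_a$.

*Step 3: the Gibbs measure.* Fix $\tau\in J_2$. Let $a=\lfloor\tau/h\rfloor$ and $\zeta=\nu_n[Z(\chi_a-\tau)]$, so that $|\zeta|\le\Gamma$. For $\theta=\theta^*_{ah}+hv$,
$$\ell_\tau(y,\theta\cdot z)-\ell_\tau(y,\theta_{ah}^*\cdot z)=h\big[G_{a,v}+(v\cdot z)(\chi_a-\tau)\big].$$
Applying $\lambda\nu_n$ gives, up to an additive term that does not depend on $\theta$,
$$\lambda r_n^\tau(\theta)=\lambda R^\tau(\theta)+\lambda\zeta\cdot\theta+D_a\big((\theta-\theta_{ah}^*)/h\big). \tag{6}$$

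Since $\nabla R^\tau(\theta^*_\tau)=0$, Taylor's formula gives
$$\begin{aligned}\lambda\big[R^\tau(\theta_\tau^*+hv)-R^\tau(\theta^*_\tau)\big]
&=\mathbb E\Big[(v\cdot Z)^2\int_0^1(1-x)\,p\big(Z\cdot(\theta^*_\tau+xhv)\mid Z\big)dx\Big]\\
&=q(v)+\Phi(v)+O(h^s|v|^{2+s}).\end{aligned} \tag{7}$$
Here $q(v)=v\cdot H_\tau v/2$. If $s\le1$ we take $\Phi=0$, and otherwise
$$\Phi(v)=\tfrac h6\,\mathbb E\big[\partial_yp(Z\cdot\theta_\tau^*\mid Z)(v\cdot Z)^3\big].$$
Expansion (7) holds for all $v$. Indeed, the Taylor remainder of $p(\cdot\mid z)$ at displacement $t$ is $O(|t|^s)$, by the Hölder condition if $|t|\le1/\mathcal M$ and by boundedness otherwise.

Let $v_0=-H_\tau^{-1}\zeta/h$, so that $|v_0|\le C\Gamma/h\le1$. Write $\theta=\theta_\tau^*+h(v_0+u)$. The term of $q(v_0+u)$ that is linear in $u$ cancels the linear term in (6). Also,
$$|\Phi(v_0+u)-\Phi(u)|\le C\Gamma(1+|u|)^2 .$$
The argument of $D_a$ is a bounded translate of $u$, and such a translation changes $\omega$ by a bounded factor. So, up to an additive constant, the convex function $u\mapsto\lambda r_n^\tau(\theta)$ equals $q+\Phi+\Psi$, with $\int|\Psi|\,\omega\le C\beta_a$.

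In the variable $u$, the support of the prior contains the centered ball of radius $c/h$. We can therefore apply Lemma 4 with $\alpha=Ch$ and $\beta=C\beta_a$. Since $h^2\le h^s$, it gives
$$|\hat\theta^\tau_\lambda-\theta^*_\tau|\le C(\Gamma+h^2+h\beta_a)\le C\min(h,\beta_a),\qquad
\big|\lambda\operatorname{Cov}(\hat\rho^\tau_\lambda)-H_\tau^{-1}\big|\le C\beta_a. \tag{8}$$
Together with (1), (2) and $|\bar Z-\mathbb EZ|\le\Gamma$, this yields
$$|\partial_\tau\hat\theta^\tau_\lambda-\partial_\tau\theta_\tau^*|\le C\beta_a. \tag{9}$$

*Step 4: the density.* Since $\max_a\beta_a$ is small, (9) shows that $z\cdot\partial_\tau\hat\theta_\lambda^\tau\in[1/(2\mathcal M),C]$ on $J_2\times\mathcal Z$. Since $h$ is small, (8) shows that the predicted quantiles with levels in $J_2$ cover $\mathcal Y(z)$. For $y=z\cdot\hat\theta_\lambda^\tau\in\mathcal Y(z)$, we have
$$\begin{aligned}|\hat p_\lambda(y\mid z)-p^*(y\mid z)|
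&\le\Big|\frac1{z\cdot\partial_\tau\hat\theta^\tau_\lambda}-\frac1{z\cdot\partial_\tau\theta^*_\tau}\Big|+|p^*(z\cdot\theta_\tau^*\mid z)-p^*(y\mid z)|\\
&\le C\beta_a+C\min(h,\beta_a)^{s\wedge1}\le C\beta_a.\end{aligned}$$
Hence $\|\hat p_\lambda-p^*\|_\infty\le C\max_a\beta_a$. The change of variable from $y$ to $\tau$ gives $\|\hat p_\lambda-p^*\|_2^2\le Ch\sum_a\beta_a^2$. We conclude by (5). In both bounds, the contribution of $\Gamma$ is absorbed because $\log(2/h)\le2/h$. ∎

*Proof of Theorem 3.* By Taylor's formula, the bias is $O(h^s)$ on the band. For $v\in[0,1]$, the centered estimator at $y=(a+v)h$ is
$$F_a(v)=h^{-1}\nu_nK(a+v-Y/h).$$
Take $U(y,z)=y$. For fixed $v$, the families $(K(a+v-y/h)/C)_a$ and $(K'(a+v-y/h)/C)_a$ are $(h,2)$-local.

We have $\sup_{[0,1]}|F_a|\le\int_0^1(|F_a|+|F_a'|)$. Minkowski's inequality and the second bound of Lemma 3 then give $\mathbb E\max_a\sup|F_a|\le C/(h\sqrt n)$. The first bound of Lemma 3 gives
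$$\mathbb E\Big[h\sum_a\int_0^1F_a^2\Big]\le\frac{C\log(2/h)}{nh}. \qquad∎$$

### 7.3 Proof of Theorem 2

Both constructions are stationary functions of the present and past values of an i.i.d. sequence of innovations. Let $Y'$ be the series obtained by replacing the innovations at times $t\le0$ with independent copies. Then $Y'$ has the law of $Y$ and is independent of the original past. WeakDep therefore holds as soon as
$$\mathbb E\Big[\sum_{t\ge1}|Y_t-Y'_t|\Bigm|\text{innovations at times}\le0\Big]\le\mathcal C. \tag{10}$$

Fix a smooth function $\psi$ supported in $(0,1)$, with $\int\psi=0$ and $\sup|\psi|=1/2$. In each construction we choose a scale $h$ and put $\eta=c_0h^s$, where $c_0$ is a small constant.

The marginal densities will be the uniform density on $[0,1]$ plus disjoint bumps in $[1/4,3/4]$. Each bump is a translate of $\psi(\cdot/h)$, multiplied by a coefficient of modulus at most $\eta$. For small $c_0$ these densities satisfy Smooth($s$). Their band $\mathcal Y$ contains $[1/4,3/4]$.

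We write KL for the Kullback divergence. We use the standard testing arguments of Le Cam and Assouad [22, Chapter 2].

#### The sup norm bound

Rearranging the mass within one window of width $h$ costs at most $h^2$ per time step in (10). Such a change can therefore persist for a time of order $h^{-2}$.

Let $h=n^{-1/(2s+2)}$ and $r=h^2/\mathcal C$. For large $n$, we have $h\le1/4$ and $r\le1$. Put $\psi_h(y)=\psi((y-1/2)/h)$, and let $Q_\pm$ be the quantile functions of the densities $1\pm\psi_h$ on $[0,1]$.

Let $(\sigma_t)$ be a stationary sequence of signs that, at each time, is redrawn with probability $r$ and otherwise kept. The fresh signs have mean $\mu\in\{0,\eta\}$. Put $Y_t=Q_{\sigma_t}(U_t)$, where the $U_t$ are independent uniform variables. The marginal density is $1+\mu\psi_h$.

The functions $Q_+$ and $Q_-$ agree outside $[1/2,1/2+h]$, and both map this interval to itself. Also, the signs of $Y$ and $Y'$ agree from the first redrawing after time $0$. The left side of (10) is thus at most $\sum_{t\ge1}(1-r)^th^2\le\mathcal C$.

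Given the redrawing times and the $U_t$, the sample is a function of independent signs whose expected number is at most $1+nr$. Hence
$$\mathrm{KL}(\mathbb P_{\mu=\eta},\mathbb P_{\mu=0})\le(1+nr)\eta^2\le c_0^2(1+1/\mathcal C).$$
For small $c_0$, Pinsker's inequality bounds the total variation distance by $1/2$. The two densities are at distance $\eta/2$ in sup norm. Under one of the two laws, any estimator therefore has error at least $\eta/4$ with probability at least $1/4$.

#### The $L^1$ bound

We build a series in which all the information on the density comes from about $n/\log n$ independent values. Each value is repeated about $\log n$ times, at geometrically increasing lags. A late repetition only replaces an observation that was already close to the repeated value, which keeps (10) bounded.

Choose $h=2^{-m}$ such that $h\le(\log n/n)^{1/(2s+1)}<2h$. For large $n$, we have $m\ge2$, $2^m\le n$ and $m\ge c\log n$. Call the dyadic intervals of length $h$ *cells*. There are $N=2^{m-1}$ cells $[ah,(a+1)h)$ in $[1/4,3/4]$. For a sign vector $\sigma$ indexed by these cells, put
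$$g_\sigma(y)=1+\eta\sum_a\sigma_a\psi(y/h-a),\qquad y\in[0,1].$$
This density gives mass $h$ to every cell, so its quantile function $Q_\sigma$ maps every cell to itself.

*The process.* Let $\kappa_0=\min(1,\mathcal C/14)$. Take mutually independent variables $U_t,V_t,E_t,E_t'$ for $t\in\mathbb Z$. Here $U_t$ and $V_t$ are uniform on $[0,1]$, $E_t$ is Bernoulli$(1/m)$, and $E'_t$ is Bernoulli$(\kappa_0)$.

A time $u$ is a *seed* if $E_u=1$ and $E_{u-1}=\dots=E_{u-m}=0$. This is a one-sided version of Matérn's thinning. Distinct seeds are more than $m$ apart, and a given time is a seed with probability
$$\pi_0=m^{-1}(1-1/m)^m\in[1/(4m),1/m].$$

A seed $u$ *reaches* a time $t$ if, for some $1\le i\le m$,
$$2^{i-1}\le t-u<2^i\quad\text{and}\quad U_t,V_u\text{ lie in the same dyadic interval of length }2^{-i}.$$
If $E'_t=1$ and some seed reaches $t$, we put $Y_t=Q_\sigma(V_u)$, where $u$ is the latest such seed. We then call $Y_t$ a *copy*. Otherwise we put $Y_t=U_t$.

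*The marginal density.* Whether $Y_t$ is a copy, and from which seed, depends on the uniform variables only through their cells. Given these cells and the Bernoulli variables, $Y_t$ has density $g_\sigma/h$ on its cell if it is a copy. Otherwise it is uniform on its cell.

Now add a fixed binary word, modulo 2, to the first $m$ digits of all the $U_t$ and $V_t$. This preserves their joint law and the reaching relation, and it adds the same word to the cell of $Y_t$. So the cell of $Y_t$ is uniform, both given that $Y_t$ is a copy and given that it is not. The marginal density is therefore
$$p_\sigma=1-\mu+\mu g_\sigma,\qquad\mu=\mathbb P(Y_0\text{ is a copy}),$$
and $\mu$ does not depend on $\sigma$.

Let $\mathcal N$ be the number of seeds that reach time $0$. Then
$$\mathbb E\mathcal N=\pi_0\sum_{i=1}^m2^{i-1}2^{-i}\ge1/8.$$
Two distinct times are both seeds with probability $0$ or $\pi_0^2$. Given $U_0$, the conditions on their marks $V_u$ are independent and have probabilities that do not depend on $U_0$. Hence $\mathbb E\mathcal N^2\le\mathbb E\mathcal N+(\mathbb E\mathcal N)^2$. The Cauchy–Schwarz inequality gives $\mathbb P(\mathcal N\ge1)\ge1/9$, and so $\mu\ge\kappa_0/9$.

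*Verification of (10).* The series $Y$ and $Y'$ have the same seeds and marks after time $m$. If one of these seeds reaches $t\ge1$, then $Y_t=Y_t'$. Otherwise we use
$$|Y_t-Y'_t|\le|Y_t-U_t|+|Y'_t-U_t|,$$
where each term vanishes unless the observation is a copy from a seed $u\le m$.

A copy from $u$ differs from $U_t$ by at most $1/(t-u)$. Given all the variables other than $U_t$ and $E'_t$, it occurs with probability at most $\kappa_0/(t-u)$. So, given its seeds and its past, each of the two series contributes at most
$$\kappa_0\sum_{\substack{u\text{ seed}\\-2^m<u\le m}}\ \sum_{t>\max(u,0)}\frac1{(t-u)^2}
\le\kappa_0\sum_{\substack{u\text{ seed}\\-2^m<u\le m}}\frac2{1+\max(-u,0)}
\le\kappa_0\Big(4+\frac2m\sum_{l=1}^{2^m}\frac1l\Big)\le7\kappa_0 .$$
The second inequality uses the spacing of the seeds, so it holds for every past. Since $14\kappa_0\le\mathcal C$, condition (10) is satisfied.

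*The information in the sample.* The sample is a function of the variables $U_t,E_t,E_t'$ and of the values $Q_\sigma(V_u)$ at the seeds $u\in(-2^m,n)$. This function does not depend on $\sigma$, because $Q_\sigma(V_u)$ determines the cell of $V_u$. The seed values are independent with density $g_\sigma$, and their expected number is at most $2n/m$.

If $\sigma$ and $\sigma'$ differ in one coordinate, then $\mathrm{KL}(g_\sigma,g_{\sigma'})\le\int(g_\sigma-g_{\sigma'})^2/g_{\sigma'}\le2\eta^2h$. Hence
$$\mathrm{KL}(\mathbb P_\sigma,\mathbb P_{\sigma'})\le\frac{4n\eta^2h}m\le\frac{4c_0^2\log n}m\le Cc_0^2 .$$
We choose $c_0$ so that the corresponding total variation distances are at most $1/4$.

Given an estimator $\tilde p$, let $\tilde\sigma_a$ be the sign whose density is closer to $\tilde p$ in $L^1$ on cell $a$. Each wrong sign contributes at least $\mu\eta h\int|\psi|$ to the $L^1$ error. If $\sigma$ is drawn uniformly, each sign is wrong with probability at least $3/8$. Since there are at most $N$ errors, there are at least $N/8$ errors with probability at least $1/4$.

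Thus, for some $\sigma$, with $\mathbb P_\sigma$-probability at least $1/4$,
$$\|\tilde p-p_\sigma\|_1\ge\frac{\mu\eta}{16}\int|\psi|\ge c\Big(\frac{\log n}n\Big)^{s/(2s+1)}. \qquad∎$$

## References

1. P. Alquier, X. Li. Prediction of quantiles by statistical learning and application to GDP forecasting. arXiv:1202.4294 (2012).
2. P. Alquier, X. Li, O. Wintenberger. Prediction of time series by statistical learning: general losses and fast rates. *Dependence Modeling* 1 (2013).
3. P. Alquier, O. Wintenberger. Model selection for weakly dependent time series forecasting. *Bernoulli* 18 (2012).
4. G. Bassett, R. Koenker. An empirical quantile function for linear models with iid errors. *J. Amer. Statist. Assoc.* 77 (1982).
5. E. Britton, P. Fisher, J. Whitley. The Inflation Report projections: understanding the fan chart. *Bank of England Quarterly Bulletin* (1998).
6. V. Chernozhukov, H. Hong. An MCMC approach to classical estimation. *J. Econometrics* 115 (2003).
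7. M. Cornec. Constructing a conditional GDP fan chart with an application to French business survey data. 30th CIRET Conference (2010).
8. J. Dedecker, F. Merlevède. Density estimation for β-dependent sequences. arXiv:1605.05055 (2016).
9. J. Dedecker, C. Prieur. New dependence coefficients. Examples and applications to statistics. *Probab. Theory Related Fields* 132 (2005).
10. M. Fernandes, E. Guerre, E. Horta. Smoothing quantile regressions. *J. Bus. Econom. Statist.* 39 (2021).
11. A. Garsia. *Martingale Inequalities: Seminar Notes on Recent Progress.* Benjamin (1973).
12. N. L. Hjort. Topics in nonparametric Bayesian statistics. arXiv:2605.20817.
13. S. J. Jun, J. Pinkse, Y. Wan. Classical Laplace estimation for $\sqrt[3]{n}$-consistent estimators: improved convergence rates and rate-adaptive inference. *J. Econometrics* 187 (2015).
14. K. Knight. Limiting distributions for $L_1$ regression estimators under general conditions. *Ann. Statist.* 26 (1998).
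15. R. Koenker, G. Bassett. Regression quantiles. *Econometrica* 46 (1978).
16. M. Lerasle. Adaptive density estimation of stationary β-mixing and τ-mixing processes. arXiv:0909.0999 (2009).
17. M. Maxwell, M. Woodroofe. Central limit theorems for additive functionals of Markov chains. *Ann. Probab.* 28 (2000).
18. M. Peligrad, S. Utev. A new maximal inequality and invariance principle for stationary sequences. *Ann. Probab.* 33 (2005).
19. N. Ragache, O. Wintenberger. Convergence rates for density estimators of weakly dependent time series. arXiv:math/0603254 (2006).
20. E. Rio. Inégalités de Hoeffding pour les fonctions lipschitziennes de suites dépendantes. *C. R. Acad. Sci. Paris, Sér. I* 330 (2000).
21. R. T. Rockafellar. *Convex Analysis.* Princeton University Press (1970).
22. A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer (2009).
23. Y. Yang, H. J. Wang, X. He. Posterior inference in Bayesian quantile regression with asymmetric Laplace likelihood. *Int. Stat. Rev.* 84 (2016).
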